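# Propagating Uncertainty Over Long Horizons in Reproducing Kernel Hilbert Space: A Sharp Stability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional mean embedding (CME) operator learned from $M$ snapshot pairs propagates uncertainty by iteration. We determine how much data this iteration needs. Let $\varepsilon$ be the regularization parameter and $d\le 1/\varepsilon$ the effective dimension. For independent pairs drawn from any invariant law of any Markov system, the learned flow stays within order $\sqrt{\log M/(M\varepsilon)}+\sqrt d/(M\varepsilon)$ of its infinite-data limit *at all times*, once this quantity is small. The bound holds for every bounded kernel and simultaneously for all initial distributions of bounded density. It requires neither mixing nor closedness of the reproducing kernel Hilbert space (RKHS) under the dynamics. Both terms are sharp, apart from the logarithm. When $M\varepsilon$ falls below a multiple of $\sqrt d$, the iteration can diverge exponentially, even for a Gaussian kernel and a noise-free periodic system. Consequently, the least regularization that stabilizes every such problem has order $M^{-2/3}$. A one-pass estimator avoids this barrier and attains the minimax rate $(M\varepsilon)^{-1/2}$.

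**Keywords:** dynamical system, uncertainty propagation, conditional mean embedding, stability, sample complexity

## 1. Introduction

When the initial state of a system is known only in distribution, so is every later state. Whether a generator stays in synchronism after a fault then becomes a question about a flow of distributions. Such questions span many sampling intervals, whereas the data often record single transitions. A model fitted to these data must be applied repeatedly to its own output, and its value depends on how its errors compound.

The CME operator of Song et al. [2] is such a model. Klus et al. [3] relate it to kernel extended dynamic mode decomposition. Hou et al. [1] propagate an embedded initial distribution with a sparse CME estimate and compare the result with the flow of the regularized population operator. After $t$ steps, their bound multiplies the sampling and sparsification errors by $t\varepsilon^{-(t+1)}$. It is informative for about $\log M/\log(1/\varepsilon)$ steps, although their experiments stay accurate far longer. They leave open the dependence on $\varepsilon$ and the removal of their closedness assumption. Hou et al. [4] again raise multi-step prediction without closedness as an open question.

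We make three contributions. (1) We bound the error studied in [1], for dense and sparse estimators, with no growth in time when the sampling law is invariant. (2) We prove that the resulting requirement $M\varepsilon\gtrsim\sqrt d$ is necessary in the worst case. (3) We find the minimax rate of the problem, and show that iterating the least-squares operator misses it: this method can need $\varepsilon^{-3/2}$ pairs where order $\varepsilon^{-1}$ suffice.

The nearest earlier result is that of Inzerilli et al. [5]. They obtain time-uniform forecasts of the true distribution with a centered estimator. They assume a spectral gap, and use closedness to control the powers of the estimator. We control these powers without either assumption. Duan et al. [6] analyze kernel least-squares temporal differences under our invariant sampling model. They treat one discounted sum, with bounds that grow with the effective horizon. Li and Jiang [7] give dimension-free finite-horizon bounds from complete trajectories under realizability. Conradie et al. [8] give computable multi-step bounds on projection errors. To our knowledge, the threshold $M\varepsilon\asymp\sqrt d$ is new.

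Several of our tools are borrowed. Ahmadinejad et al. [9] control powers of random walk matrices through approximation on the unit circle. The energy identities (A.4) and (C.1) are versions of those used for temporal-difference learning by Bhandari et al. [10] and Liu and Olshevsky [11]. Tracking an inverse under successive random rank-one updates is a standard device; see Srivastava and Vershynin [12].

Section 2 fixes notation. Section 3 states the upper bound, Section 4 the unstable example, and Section 5 the optimal estimator. The appendices contain the proofs.

## 2. Preliminaries

### 2.1. The Regularized CME Operator

Let $\kappa$ be a continuous positive semi-definite kernel on $\mathbb X\subseteq\mathbb R^n$, scaled so that $\kappa(x,x)\le1$. Let $\mathcal H$ be its RKHS and $\phi(x)=\kappa(x,\cdot)$. We write $ab^*$ for the operator $f\mapsto\langle b,f\rangle a$. Unmarked norms are Hilbert space or operator norms, HS denotes the Hilbert–Schmidt norm, and $\lesssim$ hides an absolute constant.

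Let $X\sim\mathbb P_X$, and let $X^+$ be its successor under a Markov transition kernel, which may be deterministic. Fix $\varepsilon\in(0,1]$ and put

$$C_{XX}=\mathbb E\,\phi(X)\phi(X)^*,\qquad C_{X^+X}=\mathbb E\,\phi(X^+)\phi(X)^*,$$

$$C_\varepsilon=C_{XX}+\varepsilon I,\qquad \mathcal U_\varepsilon=C_{X^+X}C_\varepsilon^{-1}.$$

Define $C_{X^+X^+}$ likewise. An initial law is represented by $\mu_0=\mathbb E\,\phi(X_0)$, and its regularized flow is $\mu_t=\mathcal U_\varepsilon^t\mu_0$.

### 2.2. Parameters of the Sampling Law

The norm $\|\mu\|_\varepsilon=\|C_\varepsilon^{-1/2}\mu\|$ measures how well $\mathbb P_X$ covers an initial law. Always $\|\mu_0\|_\varepsilon\le\varepsilon^{-1/2}$. If $X_0$ has density $\rho_0$ relative to $\mathbb P_X$, then $\|\mu_0\|_\varepsilon\le\|\rho_0\|_{L^2(\mathbb P_X)}$.

For a positive trace-class operator $A$, let $\mathcal N(A)=\operatorname{tr}A(A+\varepsilon I)^{-1}$. This function is monotone and subadditive. Set

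$$d=\max\{1,\mathcal N(C_{XX}),\mathcal N(C_{X^+X^+})\},\qquad d_\infty=\operatorname{ess\,sup}\,\max\{1,\|\phi(X)\|_\varepsilon^2,\|\phi(X^+)\|_\varepsilon^2\}.$$

Both are at most $1/\varepsilon$.

Finally, let $L$ be the least number $L\ge1$ with $C_{X^+X^+}\preceq L^2C_\varepsilon$. If $\mathbb P_X$ is invariant, then $L=1$. In general $L^2\le1/\varepsilon$, and $L^2\le\|\mathrm d\mathbb P_{X^+}/\mathrm d\mathbb P_X\|_\infty$ when this density exists.

## 3. Propagating Uncertainty Over Long Horizons

### 3.1. Dense and Sparse Estimators

Let $(x_i,x_i^+)_{i=1}^M$ be i.i.d. copies of $(X,X^+)$. Sample averages give $\widetilde C_{XX}$ and $\widetilde C_{X^+X}$. A sparse model replaces them with weighted sums $\widehat C_{XX}$ and $\widehat C_{X^+X}$ over a subset of the pairs. The two estimators are

$$\widetilde{\mathcal U}_\varepsilon=\widetilde C_{X^+X}(\widetilde C_{XX}+\varepsilon I)^{-1},\qquad \widehat{\mathcal U}_\varepsilon=\widehat C_{X^+X}(\widehat C_{XX}+\varepsilon I)^{-1}.$$

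The subset and the real weights may depend on the data in any way. They enter our analysis only through the computable residual

$$\eta=\|\widehat C_{XX}-\widetilde C_{XX}\|+\|\widehat C_{X^+X}-\widetilde C_{X^+X}\|.$$

The dense estimator is the case $\eta=0$.

### 3.2. Theoretical Analysis

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. For a horizon $\tau\in[2,\infty]$ and $\delta\in(0,1/2]$, put*

$$\Lambda=\min\{\tau d_\infty,\,1/\varepsilon\},\qquad \Delta=\sqrt{\frac{\Lambda\log(M/\delta)}{M}}+\frac{\Lambda\sqrt d}{M}.$$

*Suppose $\Delta\le c_0$. With probability at least $1-\delta$, every estimator with $\sqrt d\,\eta/\varepsilon\le c_0$ is well defined, has spectral radius less than $L(1+1/\tau)$, and satisfies*

$$\big\|\widehat{\mathcal U}_\varepsilon^{\,t}\mu-\mathcal U_\varepsilon^t\mu\big\|\lesssim L^t\Big(\Delta+\frac{\sqrt d\,\eta}{\varepsilon}\Big)\|\mu\|_\varepsilon \tag{1}$$

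*for all $\mu\in\mathcal H$ and all integers $1\le t\le\tau$.*

The proof also gives $\|\mathcal U_\varepsilon^t\mu\|\le L^t\|\mu\|_\varepsilon$ for $t\ge1$. Let $\widehat\mu_0$ be the empirical embedding of $N$ i.i.d. initial samples, and let $\widehat\mu_t=\widehat{\mathcal U}_\varepsilon^{\,t}\widehat\mu_0$. For invariant sampling and $\tau=\infty$, we obtain

$$\sup_{t\ge1}\|\widehat\mu_t-\mu_t\|\lesssim\left(\sqrt{\frac{\log(M/\delta)}{M\varepsilon}}+\frac{\sqrt d}{M\varepsilon}+\frac{\sqrt d\,\eta}{\varepsilon}\right)\|\mu_0\|_\varepsilon+\|\widehat\mu_0-\mu_0\|_\varepsilon . \tag{2}$$

The last term has mean square at most $1/(N\varepsilon)$, and at most $d_\infty/N$ if $X_0$ has a density relative to $\mathbb P_X$. Thus none of the three errors identified in [1] accumulates with time.

For finite $\tau$ and $\eta=0$, the parameter $\varepsilon$ may be arbitrarily small as long as $d$ and $d_\infty$ stay moderate. The admissible horizon then has order $M/[d_\infty(\sqrt d+\log(M/\delta))]$.

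Comparing the stability margin of $\mathcal U_\varepsilon$, which can be of order $\varepsilon$, with the sampling error $M^{-1/2}$ would require $M\gtrsim\varepsilon^{-2}$. Our proof never assumes that the perturbation is small in norm. It controls the action of a random resolvent on fixed vectors while adding one sample at a time. The argument closes because each new sample is independent of the current resolvent.

### 3.3. Comparison with the True Distribution

The remaining error, due to regularization, is deterministic. The following bound is in the spirit of the Pythagorean argument of Tsitsiklis and Van Roy [13].

**Proposition 1.** *Let $\mathbb P_X$ be invariant, and let $X_j$ have density $\rho_j\in L^2(\mathbb P_X)$. Then*

$$\|\mu_t-\mathbb E\,\phi(X_t)\|^2\le\sum_{j=0}^{t-1}\min_{f\in\mathcal H}\Big\{\|\rho_j-f\|_{L^2(\mathbb P_X)}^2+\varepsilon\|f\|^2\Big\}.$$

For example, suppose the densities have RKHS norm at most $R_0$ up to time $t\ge2$. Take $\varepsilon=1/M$ and $\tau=t$. Whenever the bracket below is at most $c_0$, with probability at least $1-\delta$,

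$$\big\|\widetilde{\mathcal U}_\varepsilon^{\,t}\mu_0-\mathbb E\,\phi(X_t)\big\|\lesssim R_0\left(\sqrt{\frac{t\,d_\infty\log(M/\delta)}{M}}+\frac{t\,d_\infty\sqrt d}{M}\right).$$

Monte Carlo simulation with $M$ transitions yields $M/t$ trajectories and has the same factor $\sqrt{t/M}$. It serves one initial law, whereas this bound holds for all such laws at once.

## 4. A Periodic System with an Unstable CME

Take $\kappa(x,y)=e^{-|x-y|^2/2}$ on $\mathbb R^n$, with standard basis $e_1,\dots,e_n$. Given $0<h\le1/10$, define radii by $e^{-r_1^2/2}=\frac12$ and $e^{-r_2^2/2}=\frac12+h$. Consider the dynamics

$$0\mapsto0,\qquad r_1e_j\mapsto r_2e_j\mapsto r_1e_{j+1}\quad(j \bmod n). \tag{3}$$

For $n\ge2$, this permutation of a finite set extends to a diffeomorphism of $\mathbb R^n$. Let $\mathbb P_X$ put mass $1-p$ at the origin and spread mass $p$ uniformly over the periodic orbit. This law is invariant. We start at the equilibrium, so $\mu_0=\phi(0)$.

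**Theorem 2.** *There is an absolute constant $c_1>0$ with the following property. Let $\bar d\le1/\varepsilon$ and $1\le M\varepsilon\le c_1\bar d$. Take $p=\bar d\varepsilon/2$, $h=\bar d^{-1/2}$, and $n$ sufficiently large. Then $d\le\bar d$ and $\|\mu_0\|_\varepsilon\le\sqrt2$. With probability at least $0.9$, both of the following hold.*

*(a) The time-averaged error satisfies*

$$\varepsilon\sum_{t\ge0}(1-\varepsilon)^t\big\|\widetilde{\mathcal U}_\varepsilon^{\,t}\mu_0-\mu_t\big\|\ge c_1\min\Big\{1,\frac{\sqrt{\bar d}}{M\varepsilon}\Big\}.$$

*(b) If $M\varepsilon\le c_1\sqrt{\bar d}$, then $\limsup_{t\to\infty}\|\widetilde{\mathcal U}_\varepsilon^{\,t}\mu_0\|^{1/t}>1$.*

The weights in (a) sum to one, so the second term of (2) cannot be improved. The cause is that each pair interacts with itself through the regression, much as in the finite-sample bias of instrumental variables studied by Nagar [14]. In (3), this gives inward moves slightly more weight than outward moves. The reweighted flow creates mass faster than regularization removes it.

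**Corollary 1.** *There are absolute constants $c_2,c_3>0$ such that the following holds for all large $M$. If $\varepsilon\ge c_2M^{-2/3}$, then for every kernel, system and invariant sampling law, $\widetilde{\mathcal U}_\varepsilon$ has spectral radius below one with probability at least $1-e^{-M^{1/3}}$. If $\varepsilon\le c_3M^{-2/3}$, then for some system (3) its spectral radius exceeds one with probability at least $0.9$.*

## 5. Propagation at the Optimal Rate

Using each pair only once removes the self-interaction. Algorithm 1 is a regularized operator version of the fixed-horizon temporal-difference method of De Asis et al. [15], averaged as in Lacoste-Julien et al. [16].

**Algorithm 1: One-pass uncertainty propagation**

1. Set $w_k=k+32/\varepsilon$. Initialize $V_j^{(0)}=0$ for $1\le j\le t$, and keep $V_0^{(k)}=I$ throughout.
2. For $k=1,\dots,M$ and $j=1,\dots,t$, set

$$V_j^{(k)}=V_j^{(k-1)}-\frac{4}{\varepsilon w_k}\Big[\varepsilon V_j^{(k-1)}+\big(V_j^{(k-1)}\phi(x_k)-V_{j-1}^{(k-1)}\phi(x_k^+)\big)\phi(x_k)^*\Big].$$

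3. Return $\overline V_t=\sum_{k=0}^{M-1}w_kV_t^{(k)}\big/\sum_{k=0}^{M-1}w_k$.

**Theorem 3.** *(a) If $\mathbb P_X$ is invariant, then for all $M,t\ge1$,*

$$\mathbb E\sup_{\|\mu\|_\varepsilon\le1}\|\overline V_t\mu-\mathcal U_\varepsilon^t\mu\|^2\le\frac{32}{M\varepsilon}.$$

*(b) Let $\varepsilon\le1/10$, $M\varepsilon\ge1$ and $t=\lceil1/\varepsilon\rceil$. There are two systems with a common invariant law, $d\le2$, and a common $\mu_0$ with $\|\mu_0\|_\varepsilon\le\sqrt2$, such that every estimator of $\mu_t$ has error $\gtrsim(M\varepsilon)^{-1/2}$ with probability at least $0.4$ for one of them.*

Part (b) shows that the first term of (2) is sharp up to the logarithm. When $1\ll M\varepsilon\ll\sqrt{\bar d}$, Algorithm 1 is accurate on system (3), while the iterated CME diverges on the same data. The price is that Algorithm 1 stores one operator per time step.

## 6. Conclusions

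Under invariant sampling, an iterated CME tracks its population flow for all time once $M\varepsilon$ dominates $\sqrt d+\log M$, and it can diverge when $M\varepsilon$ is small compared with $\sqrt d$. Our sharpness claims are worst-case statements for $L=1$, $\tau=\infty$ and $\eta=0$, and the unstable example is high-dimensional. Accuracy for the true distribution remains limited by the bias in Proposition 1. We have not determined the optimal dependence on $\eta$, nor treated dependent pairs from a single trajectory.

## Appendix A. Proof of Theorem 1

In this appendix, Hilbert spaces are complexified. We use the Bernstein form of Pinelis [17, Theorem 3.4]. Consider a martingale in a separable Hilbert space, started at zero, whose increments have norm at most $b$ and conditional second moments summing to at most $\sigma^2$. With probability at least $1-2e^{-\ell}$, its norm never exceeds $\sigma\sqrt{2\ell}+\frac23b\ell$.

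The main step is the following lemma, in which $\|W\|$ need not be small.

**Lemma 1.** *Let $(p_i,q_i,g_i)_{i\le M}$ be i.i.d. copies of $(p,q,g)$, where $p,q\in\mathcal H$ and $g$ lies in a separable Hilbert space. Suppose that, for some $\Lambda,d\ge1$ and $s>0$,*

$$\|p\|^2,\|q\|^2\le\Lambda,\quad \mathbb E\,qq^*\preceq I,\quad \mathbb E\|q\|^2\le d,\quad \|g\|^2\le\Lambda s^2,\quad \mathbb E\|g\|^2\le s^2.$$

*Put*

$$W=\frac1M\sum_i(p_iq_i^*-\mathbb E\,pq^*),\qquad V=\frac1M\sum_i(p_ig_i^*-\mathbb E\,pg^*).$$

*Let $\ell>0$ satisfy $\Delta_\ell:=\sqrt{\Lambda\ell/M}+\Lambda\sqrt d/M\le1/16$. With probability at least $1-M^2e^{-\ell}$, the following holds. Whenever $\|W'-W\|\le\zeta$ and $\|V'-V\|\le\zeta s$ with $\zeta\sqrt d\le1/8$, the operator $I+W'$ is invertible and*

$$\|(I+W')^{-1}V'\|\le(36\Delta_\ell+4\zeta\sqrt d)\,s.$$

*Proof.* **Truncated process.** Write $\mathbb E_k$ for expectation given the first $k$ samples. Start from $W_0=0$ and $V_0=0$. Given $H_{k-1}=(I+W_{k-1})^{-1}$, put

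$$\bar p_k=p_k\mathbf 1\{\|H_{k-1}p_k\|\le2\sqrt\Lambda\},\qquad a_k=H_{k-1}\bar p_k,$$

$$W_k=W_{k-1}+\frac{\bar p_kq_k^*-\mathbb E_{k-1}\bar p_kq_k^*}{M},\qquad V_k=V_{k-1}+\frac{\bar p_kg_k^*-\mathbb E_{k-1}\bar p_kg_k^*}{M}.$$

Then $I+W_k=(I+W_{k-1})(I+Y_k)$, where $Y_k=(a_kq_k^*-\mathbb E_{k-1}a_kq_k^*)/M$. Since $\|a_k\|\le2\sqrt\Lambda$,

$$\|Y_k\|\le\frac{4\Lambda}M\le\frac12,\qquad \mathbb E_{k-1}\|Y_k\|_{\rm HS}^2\le\frac{4\Lambda d}{M^2}.$$

So every $H_k$ exists. These operators do not depend on $g$. The operators $J_k=H_kV_k$ satisfy

$$J_k-J_{k-1}=(I+Y_k)^{-1}\xi_k=\xi_k-(I+Y_k)^{-1}Y_k\xi_k, \tag{A.1}$$

where $\xi_k=(a_kh_k^*-\mathbb E_{k-1}a_kh_k^*)/M$ and $h_k=g_k-J_{k-1}^*q_k$.

**Concentration.** Stop $J_k$ when $\|J_k\|_{\rm HS}$ first exceeds $s$. Up to and including that step, $\|h_k\|\le2s\sqrt\Lambda$ and $\mathbb E_{k-1}\|h_k\|^2\le4s^2$. Hence

$$\|\xi_k\|_{\rm HS}\le\frac{8\Lambda s}M,\qquad \mathbb E_{k-1}\|\xi_k\|_{\rm HS}^2\le\frac{16\Lambda s^2}{M^2}.$$

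Since $\mathbb E_{k-1}\xi_k=0$, Cauchy–Schwarz shows that the conditional mean of (A.1) has HS norm at most $16\Lambda\sqrt d\,s/M^2$. The centered increment has HS norm at most $32\Lambda s/M$ and conditional second moment at most $64\Lambda s^2/M^2$. With probability at least $1-2e^{-\ell}$, the stopped process therefore never exceeds

$$s\left(\frac{16\Lambda\sqrt d}{M}+12\sqrt{\frac{\Lambda\ell}M}+\frac{22\Lambda\ell}M\right)\le16\Delta_\ell s\le s.$$

On this event it is never stopped. Thus

$$\mathbb P\Big(\max_k\|J_k\|_{\rm HS}>16\Delta_\ell s\Big)\le2e^{-\ell}. \tag{A.2}$$

**Removing the truncation.** We apply (A.2) to two further choices of $g$.

First take $g=q$ and $s=\sqrt d$. Then $J_k=I-H_k$, so $\|H_M\|\le2\sqrt d$ except with probability $2e^{-\ell}$.

Next take the scalar $g=f^*q$ and $s=\|f\|$, for a fixed $f\ne0$. Then $J_k=f-H_kf$, so $\mathbb P(\|H_{k-1}f\|>2\|f\|)\le2e^{-\ell}$. Since $p_k$ is independent of $H_{k-1}$, conditioning on $p_k$ gives $\mathbb P(\bar p_k\ne p_k)\le2e^{-\ell}$.

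For the original $g$, it follows that

$$\mathbb E\|W-W_M\|\le4\Lambda e^{-\ell},\qquad \mathbb E\|V-V_M\|\le4\Lambda se^{-\ell}.$$

By Markov's inequality, outside an event of probability $(4+8\Lambda M)e^{-\ell}\le M^2e^{-\ell}$, we have

$$\|W-W_M\|\le\frac1M,\quad\|V-V_M\|\le\frac sM,\quad\|H_M\|\le2\sqrt d,\quad\|J_M\|\le16\Delta_\ell s.$$

Then $\|H_M(W'-W_M)\|\le2\sqrt d(\zeta+1/M)\le1/2$. The claim follows from $\sqrt d/M\le\Delta_\ell$ and

$$(I+W')^{-1}V'=\big(I+H_M(W'-W_M)\big)^{-1}\big(J_M+H_M(V'-V_M)\big).\qquad\square$$

We deduce Theorem 1 in four steps.

**Step 1: Generating functions.** Define

$$u=C_\varepsilon^{-1/2}\phi(X),\qquad w=\phi(X^+)/L,\qquad v=C_\varepsilon^{-1/2}w,$$

$$D=\varepsilon C_\varepsilon^{-1},\qquad K=\mathbb E\,uv^*,\qquad R=\mathbb E\,uw^*.$$

Then $D+\mathbb E\,uu^*=I$ and $\mathbb E\,vv^*\preceq I$. Cauchy–Schwarz gives $\|K\|\le1$ and $\|Rf\|^2\le\mathbb E|w^*f|^2$, so $\|R\|_{\rm HS}\le1$. Moreover,

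$$C_\varepsilon^{1/2}(\mathcal U_\varepsilon^*/L)^t=K^{t-1}R, \tag{A.3}$$

which proves $\|\mathcal U_\varepsilon^t\mu\|\le L^t\|\mu\|_\varepsilon$.

For complex $z$ with $|z|\le\varrho:=(1-1/\tau)^{1/2}$, put

$$r=u-\bar zv,\qquad B=I-zK=D+\mathbb E\,ur^*,\qquad S=B+B^*.$$

The identity $ur^*+ru^*=rr^*+uu^*-|z|^2vv^*$ yields

$$S\succeq D+\mathbb E\,rr^*+\tau^{-1}I. \tag{A.4}$$

Since $D\succeq(\varepsilon/2)I$, we have $(2\Lambda)^{-1}I\preceq S\preceq4I$. Hence $B$ is invertible. The function $F(z)=B^{-1}R$ has (A.3) as its coefficient of $z^{t-1}$. Define also

$$\widehat B=C_\varepsilon^{-1/2}\big(\widehat C_{XX}+\varepsilon I-z\widehat C_{X^+X}^*/L\big)C_\varepsilon^{-1/2},\qquad \widehat R=C_\varepsilon^{-1/2}\widehat C_{X^+X}^*/L,$$

and define $\widetilde B,\widetilde R$ in the same way from the dense operators.

**Step 2: A fixed $z$.** The operator $\Omega=\frac12S^{1/2}B^{-1}S^{1/2}$ is a contraction, because its inverse has Hermitian part $I$. Set

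$$p=2S^{-1/2}u,\quad q=\Omega^*S^{-1/2}r,\quad g=\tfrac12(w-F^*r),\quad s(z)=1+\|S^{1/2}F\|_{\rm HS}.$$

By (A.4), both $\|S^{-1/2}u\|^2$ and $\|S^{-1/2}v\|^2$ are at most $\min\{1/\varepsilon,\tau d_\infty\}=\Lambda$, and $S^{-1/2}(\mathbb E\,rr^*)S^{-1/2}\preceq I$. Also by (A.4),

$$\mathbb E\|S^{-1/2}r\|^2\le\mathcal N\big(C_\varepsilon^{1/2}(\mathbb E\,rr^*)C_\varepsilon^{1/2}\big)\le\mathcal N(2C_{XX}+2C_{X^+X^+})\le4d.$$

Writing $F^*r=(S^{1/2}F)^*S^{-1/2}r$ gives $\|g\|^2\le\Lambda s^2$ and $\mathbb E\|g\|^2\le s^2$. So Lemma 1 applies with parameters $(4\Lambda,4d,s)$, and its operators are

$$I+W=S^{-1/2}\widetilde BB^{-1}S^{1/2},\qquad V=S^{-1/2}(\widetilde R-\widetilde BF).$$

Define $\widehat W,\widehat V$ by replacing tildes with hats. Since $S\succeq D$, we have $\|S^{-1/2}C_\varepsilon^{-1/2}\|\le\varepsilon^{-1/2}$. Therefore

$$\|\widehat W-W\|\le2\eta/\varepsilon,\qquad\|\widehat V-V\|\le s\eta/\varepsilon. \tag{A.5}$$

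**Step 3: All $z$.** For small $c_0$ we have $M\ge16$ and $\|u\|^2,\|v\|^2\le d_\infty\le\Lambda\le M$. Also $\|B^{-1}\|\le4\Lambda$. On $(2\Lambda)^{-1}I\preceq S\preceq4I$, the maps $S\mapsto S^{\pm1/2}$ are Lipschitz with constants polynomial in $\Lambda$. Hence $W$, $V$ and $s$ are almost surely $M^k$-Lipschitz in $z$, for an absolute constant $k$.

Take an $M^{-k-1}$-net of the disc with at most $M^{2k+3}$ points. Apply Lemma 1 at each point with $\ell=(2k+5)\log(M/\delta)$. Its smallness condition holds for small $c_0$, and the total failure probability is at most $\delta$.

Given $z$, let $z_0$ be a nearest net point. Then $s(z)$ and $s(z_0)$ agree within a factor of two. By (A.5), we may use the lemma at $z_0$ with $W'=\widehat W(z)$, $V'=\widehat V(z)$ and $\zeta=1/M+2\eta/\varepsilon$. Consequently $\widehat B$ is invertible on the whole closed disc, and there

$$\|(I+\widehat W)^{-1}\widehat V\|\lesssim(\Delta+\sqrt d\,\eta/\varepsilon)\,s(z). \tag{A.6}$$

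Invertibility at $z=0$ shows that $\widehat{\mathcal U}_\varepsilon$ is well defined. Invertibility on the disc shows that its spectral radius is less than $L/\varrho\le L(1+1/\tau)$.

**Step 4: Extracting the powers.** The function $\widehat F=\widehat B^{-1}\widehat R$ is holomorphic near the closed disc. Its coefficient of $z^{t-1}$ is $C_\varepsilon^{1/2}(\widehat{\mathcal U}_\varepsilon^*/L)^t$, and

$$\widehat F-F=B^{-1}S^{1/2}(I+\widehat W)^{-1}\widehat V.$$

Let $m=C_\varepsilon^{-1/2}\mu$, and let $\operatorname{Av}$ denote the average over $|z|=\varrho$. Cauchy's formula and (A.6) give

$$L^{-t}\big\|\widehat{\mathcal U}_\varepsilon^{\,t}\mu-\mathcal U_\varepsilon^t\mu\big\|\lesssim\varrho^{1-t}\Big(\Delta+\frac{\sqrt d\,\eta}\varepsilon\Big)\operatorname{Av}\big[\|m^*B^{-1}S^{1/2}\|\,s(z)\big].$$

Since $S=B+B^*$,

$$\|m^*B^{-1}S^{1/2}\|^2=2\operatorname{Re}\,m^*B^{-1}m,\qquad\|S^{1/2}F\|_{\rm HS}^2=2\operatorname{Re}\operatorname{tr}R^*B^{-1}R.$$

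Both are harmonic in $z$, and $B(0)=I$. Their averages are thus $2\|m\|^2$ and $2\|R\|_{\rm HS}^2\le2$. By Cauchy–Schwarz, the average in the bound is at most $(2+\sqrt2)\|\mu\|_\varepsilon$. Finally, $\varrho^{1-t}\le\sqrt e$ for $t\le\tau$. This proves (1). $\square$

## Appendix B. Proofs of Theorem 2 and Corollary 1

**An exact formula.** For now, let $0<p\le1/2$ and $0<h\le1/10$ be arbitrary. Put $\lambda=M\varepsilon$ and $\theta(x)=\kappa(x,0)$. If $x\perp y$, then $\kappa(x,y)=\theta(x)\theta(y)$.

A pair has type $j\in\{1,2\}$ if it starts at radius $r_j$. Let $\hat p_j$ be the frequency of type $j$. Take $n\ge30M^2$. With probability at least $0.9$, no two sampled pairs from the orbit meet a common axis, and

$$|\hat p_j-p/2|\le5\sqrt{p/M},\qquad j=1,2. \tag{B.1}$$

Indeed, a shared axis has probability at most $3M^2/(2n)$, and Chebyshev's inequality bounds each failure of (B.1) by $1/50$. We work on this event.

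Write $\theta_i=\theta(x_i)$, $\theta_i^+=\theta(x_i^+)$, $\sigma_i=1-\theta_i^2$ and $b_i=\kappa(x_i,x_i^+)-\theta_i\theta_i^+$. The Gram matrices are

$$G=[\kappa(x_i,x_j)]=\theta\theta^\top+\operatorname{diag}(\sigma_i),\qquad G_+=[\kappa(x_i,x_j^+)]=\theta(\theta^+)^\top+\operatorname{diag}(b_i).$$

For small $z$,

$$m(z):=\sum_{t\ge0}z^t\langle\mu_0,\widetilde{\mathcal U}_\varepsilon^{\,t}\mu_0\rangle=1+z(\theta^+)^\top(G+\lambda I-zG_+)^{-1}\theta.$$

Define the weights $\omega_i(z)=\lambda/(\lambda+\sigma_i-zb_i)$, and set

$$A(z)=\varepsilon+\frac1M\sum_i\omega_i\theta_i^2,\qquad \nu(z)=\varepsilon+\frac1M\sum_i\omega_i\theta_i(\theta_i-\theta_i^+),\qquad\beta=\frac\nu A.$$

The Sherman–Morrison formula gives

$$m(z)=\frac1{1-z+z\beta(z)}. \tag{B.2}$$

There are three kinds of pairs.

- At the origin, $\sigma_i=b_i=0$.
- For type 1, $\sigma_i=3/4$ and $\sigma_i-b_i=1-e^{-(r_1-r_2)^2/2}+h/2\in[0,h]$. Here we used $r_1-r_2\le2h$, which follows from the mean value theorem.
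- For type 2, $b_i=0$ and $0.64\le\sigma_i\le1$.

Thus $\lambda/(\lambda+1)\le\omega_i\le1$ on $[0,1]$, and $\beta$ is analytic there. Denote the weights of the two types by $\omega_{(1)},\omega_{(2)}$. Then

$$\nu=\varepsilon+h\Big[\big(\tfrac12+h\big)\hat p_2\,\omega_{(2)}-\tfrac12\hat p_1\,\omega_{(1)}\Big]. \tag{B.3}$$

If $\nu(1)<0$, the denominator of (B.2) vanishes in $(0,1)$, so the series has radius of convergence below one. Hence

$$\nu(1)<0\quad\Longrightarrow\quad\limsup_{t\to\infty}\|\widetilde{\mathcal U}_\varepsilon^{\,t}\mu_0\|^{1/t}>1. \tag{B.4}$$

**Proof of Theorem 2.** Take $p=\bar d\varepsilon/2$ and $h=\bar d^{-1/2}$. For small $c_1$, we have $\varepsilon\le h^2\le1/100$. Subadditivity gives $d\le1+p/\varepsilon\le\bar d$, and $\|\mu_0\|_\varepsilon^2\le1/(1-p)\le2$.

Let $z\in[1-\varepsilon,1]$. For type 1, $\sigma_i-zb_i\le h+\varepsilon\le0.2$. Since $\lambda\ge1$,

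$$\omega_{(1)}-\omega_{(2)}\ge\frac{0.4\lambda}{(\lambda+1)^2}\ge\frac1{10\lambda}.$$

Put $\Gamma=\sqrt{\bar d}/(160\lambda)$ and $\bar A=\varepsilon+\mathbb E\,\theta(X)^2\in[\frac12,2]$. By (B.1), (B.3) and $\omega_i\ge1-1/\lambda$,

$$\nu(z)\le\varepsilon\Big(\frac54-2\Gamma+\frac{10}{\sqrt\lambda}\Big),\qquad A(z)\ge\bar A-\frac{11}{\sqrt\lambda}.$$

The assumption $\lambda\le c_1\bar d$ gives $\lambda^{-1/2}\le160\sqrt{c_1}\,\Gamma$. For small $c_1$, therefore,

$$\nu(z)\le\varepsilon(5/4-\Gamma),\qquad A(z)\ge\bar A(1-\Gamma/5). \tag{B.5}$$

Under the hypothesis of (b), $\Gamma>5/4$. So (B.4) proves (b).

For (a), we first identify the population flow. Write $\phi(x)=\theta(x)\mu_0+\psi(x)$. The vectors $\psi(x)$ are orthogonal to $\mu_0$, and those on different axes are mutually orthogonal. Averaging over the orbit gives, in HS norm,

$$C_{XX}=\mathbb E[\theta(X)^2]\,\mu_0\mu_0^*+O(n^{-1/2}),\qquad C_{X^+X}=\mathbb E[\theta(X)\theta(X^+)]\,\mu_0\mu_0^*+O(n^{-1/2}).$$

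Also $\mathbb E[\theta(X)(\theta(X)-\theta(X^+))]=ph^2/2=\varepsilon/4$. Hence, as $n\to\infty$,

$$\langle\mu_0,\mu_t\rangle\to(1-\bar\beta)^t,\qquad\bar\beta=\frac{5\varepsilon}{4\bar A}\in\Big[\frac{5\varepsilon}8,\frac{5\varepsilon}2\Big].$$

Put $z_*=1-\varepsilon$. Since $\|\mu_t\|\le\sqrt2$, dominated convergence gives

$$\sum_tz_*^t\langle\mu_0,\mu_t\rangle\to\bar m:=\frac1{\varepsilon+z_*\bar\beta}.$$

Next, (B.5) implies $\beta(z_*)\le\bar\beta(1-\frac12\min\{\Gamma,1\})$. This is clear if $\nu(z_*)\le0$. Otherwise $\Gamma<5/4$, and we use $(1-4\Gamma/5)/(1-\Gamma/5)\le1-3\Gamma/5$.

If the series defining $m$ does not converge absolutely at $z_*$, the left side of (a) is infinite. If it does, (B.2) holds on $[0,z_*]$ by analytic continuation, and its denominator stays positive. Then $m(z_*)\ge\bar m$, and

$$m(z_*)-\bar m=z_*\big(\bar\beta-\beta(z_*)\big)\,m(z_*)\,\bar m\gtrsim\frac{\min\{\Gamma,1\}}\varepsilon.$$

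This bound does not depend on $n$. Since $\|\mu_0\|=1$, taking $n$ large and decreasing $c_1$ proves (a). $\square$

**Proof of Corollary 1.** For the first claim, apply Theorem 1 with $\tau=\infty$ and $\delta=e^{-M^{1/3}}$, using $d\le1/\varepsilon$.

For the second, if $\lambda\ge1$, apply Theorem 2(b) with $\bar d=1/\varepsilon$. If $\lambda<1$, take $p=1/2$ and $h=1/10$. Then (B.3) gives

$$\frac{\nu(1)}\varepsilon\le1+\frac M{10}\Big[\frac{0.6\,\hat p_2}{\lambda+0.64}-\frac{0.5\,\hat p_1}{\lambda+0.1}\Big]\le1+\frac M{10}\cdot\frac{0.6\,\hat p_2-0.7\,\hat p_1}{\lambda+0.64}.$$

By (B.1), this is negative for all large $M$, and (B.4) applies. $\square$

## Appendix C. Proof of Theorem 3

**(a)** Write $a=\phi(X)$ and $b=\phi(X^+)$. Consider tuples $E=(E_1,\dots,E_t)$ of HS operators, with $\|E\|^2=\sum_j\|E_j\|_{\rm HS}^2$. Given also a bounded operator $E_0$, define

$$(\mathbf AE)_j=\varepsilon E_j+(E_ja-E_{j-1}b)a^*,\qquad \mathcal E(E)=\sum_{j=1}^t\mathbb E\|E_ja-E_{j-1}b\|^2.$$

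Since $a$ and $b$ have the same law, polarization and telescoping give

$$Q(E):=2\,\mathbb E\langle E,\mathbf AE\rangle=2\varepsilon\|E\|^2+\mathcal E(E)+\mathbb E\|E_ta\|^2-\mathbb E\|E_0a\|^2. \tag{C.1}$$

First take $E_j=\mathcal U_\varepsilon^j$, including $E_0=I$. Then $\xi:=\mathbf AE$ has mean zero, because $\mathcal U_\varepsilon C_\varepsilon=C_{X^+X}$. So (C.1) gives $\|E\|^2\le1/(2\varepsilon)$ and $\mathcal E(E)\le1$. As $\xi_j$ is the centered version of $(E_ja-E_{j-1}b)a^*$, we also have $\mathbb E\|\xi\|^2\le1$.

Next, for any $E$ with $E_0=0$, (C.1) gives

$$\mathbb E\|\mathbf AE\|^2\le2Q(E),\qquad Q(E)\ge\varepsilon\|E\|^2+\|E_tC_\varepsilon^{1/2}\|_{\rm HS}^2.$$

The errors $E_j^{(k)}=V_j^{(k)}-\mathcal U_\varepsilon^j$ have $E_0^{(k)}=0$. They obey

$$E^{(k)}=E^{(k-1)}-h_k(\mathbf A_kE^{(k-1)}+\xi^{(k)}),\qquad h_k=\frac4{\varepsilon w_k}\le\frac18,$$

where $\mathbf A_k$ and $\xi^{(k)}$ use the $k$th pair. Put $e_k=\mathbb E\|E^{(k)}\|^2$ and $y_k=\mathbb E\|E_t^{(k)}C_\varepsilon^{1/2}\|_{\rm HS}^2$. Expanding the square and using independence,

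$$e_k\le e_{k-1}-(h_k-4h_k^2)\,\mathbb E\,Q(E^{(k-1)})+2h_k^2\le e_{k-1}-\frac{h_k}2(\varepsilon e_{k-1}+y_{k-1})+2h_k^2.$$

Rearranging and multiplying by $w_{k-1}$ gives

$$w_{k-1}y_{k-1}\le\frac\varepsilon2\big(w_{k-1}w_{k-2}\,e_{k-1}-w_kw_{k-1}\,e_k\big)+\frac{16}\varepsilon.$$

Sum over $k$ and use $e_0\le1/(2\varepsilon)$:

$$\sum_{k=0}^{M-1}w_ky_k\le\frac{256}{\varepsilon^2}+\frac{16M}\varepsilon\le\frac{32}{M\varepsilon}\sum_{k=0}^{M-1}w_k.$$

By convexity, $\mathbb E\|(\overline V_t-\mathcal U_\varepsilon^t)C_\varepsilon^{1/2}\|_{\rm HS}^2\le32/(M\varepsilon)$. This implies (a).

**(b)** Use the Gaussian kernel on two points $x,x'$ with $\kappa(x,x')=1/2$. Let the chain switch points with probability $q$, let $\mathbb P_X$ be uniform, and let $\mu_0=\phi(x)$. Then $d\le2$ and $\|\mu_0\|_\varepsilon\le\sqrt2$.

The vector $f=(\phi(x)-\phi(x'))/2$ has norm $1/2$. The only part of $\mu_t$ that depends on $q$ is

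$$\Big(\frac{1-2q}{1+4\varepsilon}\Big)^tf.$$

Compare $q=\varepsilon$ with $q=\varepsilon(1+\zeta)$, where $\zeta=1/(4\sqrt{M\varepsilon})$. By the mean value theorem, the two values of $\mu_t$ at $t=\lceil1/\varepsilon\rceil$ are at distance $\gtrsim\zeta$.

The Kullback–Leibler divergence between the two sample laws is at most $M\varepsilon\zeta^2/(1-\varepsilon)\le1/14$. By Pinsker's inequality, their total variation distance is below $0.2$. Hence, under one of the two laws, any estimator misses by at least half the distance with probability at least $0.4$. $\square$

## Appendix D. Proof of Proposition 1

Let $\iota:\mathcal H\to L^2(\mathbb P_X)$ be the inclusion, so $\|\iota\|\le1$. Let $\mathcal P$ be the Perron–Frobenius operator on densities relative to $\mathbb P_X$. It is an $L^2$ contraction by invariance. We have $C_{XX}=\iota^*\iota$ and $C_{X^+X}=\iota^*\mathcal P\iota$.

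Put $Q=\iota C_\varepsilon^{-1}\iota^*$, so that $0\preceq Q\preceq I$. Then $\mu_t=\iota^*(\mathcal PQ)^t\rho_0$, while $\mathbb E\,\phi(X_t)=\iota^*\rho_t$. The differences $e_j=(\mathcal PQ)^j\rho_0-\rho_j$ satisfy $e_0=0$ and

$$e_{j+1}=\mathcal P\big(Qe_j-(I-Q)\rho_j\big).$$

For all $f,g\in L^2$,

$$\|Qf+(I-Q)g\|^2=\langle f,Qf\rangle+\langle g,(I-Q)g\rangle-\langle f-g,Q(I-Q)(f-g)\rangle.$$

Therefore $\|e_{j+1}\|^2\le\|e_j\|^2+\langle\rho_j,(I-Q)\rho_j\rangle$. The last inner product equals the minimum in the proposition, attained at $f=C_\varepsilon^{-1}\iota^*\rho_j$. Summing over $j$ completes the proof. $\square$
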